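# The Prediction Errors Do Not Determine the Fading Number of the Noncoherent Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The peak-limited noncoherent relay channel with independent, regular Rayleigh fading is considered at high signal-to-noise ratio. The fading number of each link is a function of that link's prediction error. It is shown that relay channels with the same three prediction errors can nevertheless have fading numbers that are arbitrarily far apart. An exact fading number is also obtained. Let $\epsilon_1^2$ and $\epsilon_3^2$ be the prediction errors of the links into and out of the relay, and assume that $\theta=e\epsilon_1^2/\epsilon_3^2>1$. Suppose that the spectrum of the outgoing link vanishes to order $a$, as measured by its noisy prediction error. If $a>\theta$, and if the two relay links are sufficiently predictable compared with the direct link, then the fading number is exactly $1/\theta$ nats below that of the incoming link. If $a<\theta$, then it is strictly larger than this value.

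## I. Introduction

A fading process is *regular* if its infinite past leaves some uncertainty about its present value. When the terminals know only the law of such a process, capacity grows like $\log\log\mathrm{SNR}$ in the signal-to-noise ratio (SNR). The constant term of this expansion is the *fading number* [2]. For a Rayleigh-fading link, it depends on the spectrum only through the one-step prediction error. The same is true for a multiple-input single-output (MISO) channel with independent links [3]. Finer properties of the spectrum affect only the speed at which the expansion becomes accurate [4].

Koch and Kramer [1] gave upper and lower bounds on the fading number of the relay channel. Both bounds are functions of the three prediction errors, and they meet when the direct link is at least as predictable as the link from the relay to the receiver. We ask whether the fading number itself is such a function. In other words, do the fading numbers of the three links determine that of the network?

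The answer is no, for two separate reasons. First, the spectra of the two links leaving the transmitter can complement each other. When the third link is sufficiently predictable, each bound of [1] is attained to within five nats by suitable spectra, although the bounds can be arbitrarily far apart.

Second, whenever the transmitter overpowers the relay, the receiver misses a sample of the relay's fading. The cost of this depends on the zeros of the spectrum. When the relay links are sufficiently predictable and $\theta=e\epsilon_1^2/\epsilon_3^2>1$, we locate a transition at zeros of order $\theta$. Above this order we determine the fading number exactly, and below it we determine the exponent of the excess. To our knowledge, no exact fading number strictly between those of the direct link and the MISO channel has been published.

Our converse uses auxiliary output densities, as in [2]. It also reveals which input is stronger, a device that Lapidoth [5] used to find the coefficient of $\log\log\mathrm{SNR}$ in networks. There the entropy of the ordering can be replaced by a constant, whereas here it must be weighed against interpolation errors. The resulting sum over subsets resembles the partition function of a pinned Gaussian field, as studied by Caravenna and Deuschel [6]. Fading numbers of multiple-antenna channels with memory are treated in [7], [8]. That a second receive antenna can help to resolve correlated fading was shown, for the pre-log of block-fading channels, in [9]. From that work we also borrow the change of variable to the reciprocal of the input.

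Sections II and III give the model and definitions, and Section IV states the results. Section V collects tools, Sections VI–IX contain the proofs, and Section X concludes.

## II. Channel Model

We use the model of [1], with the noise variance normalized to one. The relay and the receiver observe
$$
Y_{r,k}=H_{1,k}X_k+Z_{r,k},\qquad Y_k=H_{2,k}X_k+H_{3,k}X_{r,k}+Z_k .
$$
The sequence $X_1^n=(X_1,\dots,X_n)$ is a function of a uniformly distributed message $M$, and $X_{r,k}$ is a function of $Y_{r,1}^{k-1}$. The inputs satisfy $|X_k|\le\mathsf A$ and $|X_{r,k}|\le\mathsf A_r$. The ratio $\mathsf A_r/\mathsf A$ is fixed, and $\mathrm{SNR}=\mathsf A^2$.

The five fading and noise processes are independent of each other and of $M$. They are zero-mean, unit-variance, circularly-symmetric, complex Gaussian processes, and the noises are white. The fading $\{H_{\ell,k}\}$ is stationary and ergodic, with spectral distribution function $F_\ell$ and prediction error
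$$
\epsilon_\ell^2=\exp\Big(\int\log F_\ell'(\lambda)\,d\lambda\Big)>0 .
$$
Spectral integrals are over $[-1/2,1/2]$, and logarithms are natural. No terminal is told the fading realizations.

## III. Channel Capacity and Fading Number

Let $C(\mathrm{SNR})$ be the supremum of the rates at which the error probability can be made to vanish. The fading number is
$$
\chi=\varlimsup_{\mathrm{SNR}\to\infty}\{C(\mathrm{SNR})-\log\log\mathrm{SNR}\}.
$$
Write $g_\ell=\log(1/\epsilon_\ell^2)$. Link $\ell$ alone has fading number $\chi_\ell=g_\ell-1-\gamma$, where $\gamma$ is Euler's constant [2]. The bounds of [1, Ths. 1 and 2] are
$$
\max\Big\{\chi_2,\ \chi_1-\log\Big(1+\frac{\epsilon_3^2}{\epsilon_1^2}\Big)\Big\}\le\chi\le\min\big\{g_1+g_2-2\gamma,\ \max\{\chi_2,\chi_3\}\big\}. \tag{1}
$$
Here $\max\{\chi_2,\chi_3\}$ is the fading number of the MISO channel in which the transmitter and the relay cooperate.

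To describe the shape of a spectrum, define
$$
\Psi_\ell(t)=\int\log\Big(1+\frac{t}{F_\ell'(\lambda)}\Big)d\lambda .
$$
The error in predicting the fading from a past observed in white noise of variance $t$ is $\epsilon_\ell^2e^{\Psi_\ell(t)}-t$ [4]. By regularity, $\Psi_\ell(t)\to0$ as $t\downarrow0$. We say that $F_3$ has *order $a\ge1$ with constant $\kappa\ge1$* if
$$
\kappa^{-1}t^{1/a}\le\Psi_3(t\epsilon_3^2)\le\kappa\,t^{1/a},\qquad 0<t\le1. \tag{2}
$$

For example, fix $b\ge0$ and consider the spectral density
$$
F_3'(\lambda)=\epsilon_3^2\,\frac{|1+e^{i2\pi\lambda}|^b}{|1-re^{i2\pi\lambda}|^2}. \tag{3}
$$
Its prediction error is $\epsilon_3^2$, and for every sufficiently small $\epsilon_3^2$ some $r\in[0,1)$ gives unit variance. The case $b=0$ is Gauss–Markov fading. The cases $b=2$ and $b=4$ are Gauss–Markov fading smoothed once and twice by a two-tap average.

The denominator in (3) is at most $4$, and it is at least $1$ for $|\lambda|\ge1/4$. Hence (3) has order $b$ if $b>1$ and order $1$ if $b<1$, with a constant that depends only on $b$.

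## IV. Main Results

Define
$$
\theta=\frac{e\,\epsilon_1^2}{\epsilon_3^2},\qquad \chi_*=\chi_1-\frac1\theta,\qquad w=g_1+6,\qquad \eta=\frac{\epsilon_3^2\,w^{\theta-1}}{\epsilon_2^{2\theta}} .
$$
Note that $\chi_3+1=\chi_1+\log\theta$. If $\theta$ and $\epsilon_2^2$ are fixed, then $\eta\to0$ as $\epsilon_3^2\to0$.

For $\mathcal S\subseteq\{1,\dots,n\}$, let $\mathsf C_{\mathcal S}$ be the conditional covariance matrix of $(H_{3,k})_{k\in\mathcal S}$ given the other samples among $H_{3,1}^n$. With $\det\mathsf C_\emptyset=1$, put
$$
P(s,z)=\varlimsup_{n\to\infty}\frac1n\log\sum_{\mathcal S}\big(z^{|\mathcal S|}\det\mathsf C_{\mathcal S}\big)^s\ \ge0 .
$$

**Theorem 1 (Upper bound).** *Let $\theta>1$ and $0<\delta\le1$, and set*
$$
s=\frac1{\theta(1+\delta)-1},\qquad z=\frac{\theta}{\epsilon_2^{2\theta}}\Big(\frac{4w}{\delta^2}\Big)^{\theta-1}.
$$
*Then*
$$
\chi\le\chi_*+\frac{P(s,z)}{\theta s}.
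$$

*Proof:* See Section VI. ∎

**Theorem 2 (Lower bound).** *Let $\theta>1$. For all $0<q<1$ and $0<t\le1$,*
$$
\chi\ge\chi_1-\frac1\theta\exp\Big(\Psi_3(t)+q\log\frac1t\Big)+q\log\frac1{e\theta q}. \tag{4}
$$
*In particular $\chi\ge\chi_*$, with strict inequality if $\int F_3'(\lambda)^{-1/\theta}d\lambda<\infty$.*

*Proof:* See Section VII. ∎

The two bounds approach each other as $\eta\to0$, whatever the spectra.

**Corollary 1.** *If $\theta>1$, then $\chi_*\le\chi\le\chi_*+6\,\eta^{1/(2\theta-1)}$.*

*Proof:* By the chain rule,
$$
\det\mathsf C_{\mathcal S}\le\prod_{k\in\mathcal S}\mathrm{Var}(H_{3,k}|H_{3,1}^{k-1})\le\epsilon_3^{2|\mathcal S|}e^{o(n)}
$$
uniformly in $\mathcal S$. Thus $P(s,z)\le(z\epsilon_3^2)^s$. Take $\delta=1$, and use $1/(\theta s)\le2$ and $\theta4^{\theta-1}\le3^{2\theta-1}$. ∎

Whether $\chi$ equals $\chi_*$ depends on the order of $F_3$.

**Theorem 3 (Exact value and transition).** *Let $\theta>1$, and let $F_3$ have order $a$ with constant $\kappa$. The regular spectra $F_1$ and $F_2$ may have any shape. The positive constants $c$, $c'$, $\eta_0$ below depend only on $(\theta,a,\kappa)$ and, in Part 3, on $\delta$.*

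1. *If $a>\theta$ and $\eta\le\eta_0$, then*
$$
\chi=\chi_*=-1-\gamma+\log\frac1{\epsilon_1^2}-\frac{\epsilon_3^2}{e\,\epsilon_1^2}.
$$
2. *If $a<\theta$, then $\chi\ge\chi_*+c\,\epsilon_3^{2/(\theta-a)}$.*
3. *If $a\le\theta$, $0<\delta\le1$, and $\eta\le\eta_0$, then $\chi\le\chi_*+c'\eta^{1/(\theta(1+\delta)-a)}$.*

*Proof:* See Section VIII. ∎

For small $\eta$, the value in Part 1 lies strictly between $\chi_2$ and $\chi_3$. For $a<\theta$, Parts 2 and 3 give
$$
\chi-\chi_*=\epsilon_3^{2/(\theta-a)+o(1)}
$$
as $\epsilon_3^2\to0$ with $\theta$, $a$, $\kappa$, and $\epsilon_2^2$ fixed.

Consider equally predictable relay links, so that $\theta=e$. The bounds (1) then limit the loss with respect to the MISO channel to $\log2$. For fixed $\epsilon_2^2$, Corollary 1 shows that the loss tends to $1/e$ as $\epsilon_3^2\to0$. Theorems 2 and 3 give more.

**Corollary 2.** *Fix $b$ and $\epsilon_2^2$. Let $\epsilon_1^2=\epsilon_3^2$ be sufficiently small, and let $F_3$ be given by (3). Then $\chi=\chi_3-1/e$ if $b>e$, whereas $\chi>\chi_3-1/e$ if $b<e$.*

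The differences in Corollary 2 are small. Those caused by $F_1$ and $F_2$ need not be.

**Theorem 4 (Unbounded spread).** *Let $\epsilon_1^2,\epsilon_2^2\in(0,1]$.*

1. *If $F_\ell'\ge\epsilon_\ell^2/4$ almost everywhere for $\ell=1,2$, as holds for Gauss–Markov fading, then for every regular $F_3$*
$$
\chi\le\max\{g_1,g_2\}+2 .
$$
2. *There are spectral densities $F_1',F_2'$ with these prediction errors, and a number $\epsilon_0>0$, such that for every regular $F_3$ with $\epsilon_3\le\epsilon_0$*
$$
\chi\ge g_1+g_2-5 .
$$

*Proof:* See Section IX. ∎

Two channels with the same prediction errors can thus differ in fading number by at least $\min\{g_1,g_2\}-7$. No function of the prediction errors approximates $\chi$ to within a universal constant.

## V. Preliminaries

In the proofs, $o(1)$ denotes a term that vanishes when first $n$ and then the SNR tends to infinity. We write $\mathsf K_\ell$ for the covariance matrix of $H_{\ell,1}^n$. A set in a subscript selects a subvector or a principal submatrix.

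We use two classical results [10]. Szegő's theorem states that
$$
\frac1n\log\det(\mathsf K_\ell+t\mathsf I)\to\int\log(F_\ell'+t)\,d\lambda,\qquad t\ge0 .
$$
Kolmogorov's formula states that the error in interpolating one sample of a stationary process with spectrum $F$ from all the others is $(\int d\lambda/F')^{-1}$. Both allow a singular part in the spectrum. By the chain rule, we also have $\epsilon_\ell^{2|\mathcal S|}\le\det\mathsf K_{\ell,\mathcal S}\le1$.

For a complex random variable $Y$, polar coordinates give
$$
h(Y)\le\log\pi+\mathsf E\log|Y|^2+h(\log|Y|^2), \tag{5}
$$
with equality under circular symmetry. The vector and conditional versions hold as well. If $Q$ is exponential with mean one, then $\mathsf E\log Q=-\gamma$ and $\mathsf E|\log Q|<1.02$.

We repeatedly use the bound $h(T)\le-\mathsf E\log f(T)$, valid for any density $f$. For a conditional entropy, $f$ may depend on the conditioning. The following three lemmas are proved in Appendix I.

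**Lemma 1.** *Let $G_k$ be a linear combination of $H_{1,k},H_{2,k},H_{3,k},Z_k$ with a deterministic coefficient vector of unit norm. If $\sum_k\mathsf E|G_k'-G_k|^2\le n\xi$, then for every $t>0$*
$$
h(G_1',\dots,G_n')\le h(G_1^n)+\sum_{\ell=1}^3\log\det(\mathsf I+t\mathsf K_\ell^{-1})+n\Big(2t+\frac\xi{t^2}\Big).
$$

This bound is uniform in the coefficients and affine in $\xi$, so it may be applied conditionally and then averaged. If the average of $\xi$ is $o(1)$, then letting $t\downarrow0$ last shows that the excess entropy is at most $n\,o(1)$.

**Lemma 2.** *Let $D=\sqrt L$ and $\phi(u)=\log\big(\max\{D,\min\{u,L\}\}/L\big)$.*

1. *For each fixed $p>0$ there is a density $f_p$ on $\mathbb R$ such that, as $L\to\infty$ and uniformly in $u\in[0,L]$ and $v\in\mathbb R$,*
$$
-\log f_p(u+v)\le\log(L/p)+(1-p)\phi(u)+(1+|v|)\,o(1).
$$
2. *For each interval $\mathcal J$ of length $j$ there is a density $f_{\mathcal J}$ such that, for $u\in\mathcal J$ and $v\in\mathbb R$,*
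$$
-\log f_{\mathcal J}(u+v)\le\log(j+D)+2|v|/D .
$$

**Lemma 3.** *Let $L=\log\min\{\mathsf A^2,\mathsf A_r^2\}$. Let the input pairs be independent and identically distributed (i.i.d.) and independent of the fading and noise, with independent uniform phases and with $|X_k|^2=e^{LU_k}$ and $|X_{r,k}|^2=e^{LV_k}$. Assume that $(U,V)$ has a fixed density on $[0,1]^2$ for which the entropies below are finite. Let $\mathcal S=\{k:U_k>V_k\}$ and $B=\mathbb 1\{U>V\}$, and let $\tilde X_k$ be the input of larger magnitude. Then*
$$
\tfrac1nI(X_1^n;Y_{r,1}^n|X_{r,1}^n)\ge\log L+\chi_1+h(U|V)-o(1), \tag{6}
$$
$$
\tfrac1nI(\tilde X_1^n;Y_1^n|\mathcal S)\ge\log L-1-\gamma+h(\max\{U,V\}|B)-\tfrac1n\mathsf E\log\det\mathsf K_{3,\mathcal S^c}-o(1). \tag{7}
$$

## VI. Proof of Theorem 1

We bound the information crossing each of the two cuts. We then add the bounds with weights that eliminate the distribution of the input powers.

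Let $L=\log(1+\mathsf A^2+\mathsf A_r^2)$ and $D=\sqrt L$, so that $\log L=\log\log\mathrm{SNR}+o(1)$. Consider a sequence of codes of rate $R$ with vanishing error probability. By (1), we may assume that $R\ge\log L+\chi_2-1$. Define
$$
U_k=\log(1+|X_k|^2),\quad V_k=\log(1+|X_{r,k}|^2),\quad \Sigma_k=\log(1+|X_k|^2+|X_{r,k}|^2),
$$
and put $\phi_k=\phi(\Sigma_k)\le0$. Partition the time indices into
$$
\mathcal S=\{k:U_k\ge V_k+D\},\quad \mathcal R=\{k:U_k\le V_k-D\},\quad \mathcal T=\{k:|U_k-V_k|<D\},
$$
and let $B_k$ indicate which set contains $k$. Both $B_1^k$ and $Y_{r,1}^{k-1}$ are functions of
$$
\mathcal F_k=(M,H_{1,1}^{k-1},Z_{r,1}^{k-1}).
$$

Finally, let $Y_k'=H_{2,k}X_k+Z_k$. The variables $Q_k=|Y_{r,k}|^2e^{-U_k}$ and $Q_k'=|Y_k'|^2e^{-U_k}$ are exponential with mean one. The second is independent of $(M,H_{1,1}^n,Z_{r,1}^n)$. The first may depend on $B_k$, because the relay can react to its past observations.

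### A. The cut at the transmitter

Put $O=(Y_{r,1}^n,B_1^n)$. Fano's inequality gives
$$
nR\le I(M;O)+I(M;Y_1^n|O)+n\,o(1).
$$

Given $\mathcal F_k$, the output $Y_{r,k}$ is Gaussian with variance at least $\epsilon_1^2e^{U_k}$. The chain rule and (5) therefore yield
$$
\begin{aligned}
I(M;O)&\le H(B_1^n)+\sum_k\big[h(Y_{r,k}|B_1^k,Y_{r,1}^{k-1})-h(Y_{r,k}|\mathcal F_k)\big]\\
&\le H(B_1^n)+n\chi_1+\sum_kh(U_k+\log Q_k|B_k,V_k).
\end{aligned}
$$
We apply Lemma 2, using $f_{[0,V_k-D]}$ on $\mathcal R$, $f_{[V_k-D,V_k+D]}$ on $\mathcal T$, and $f_\delta$ on $\mathcal S$. Since $\phi$ is nondecreasing and $U_k,V_k\le\Sigma_k$, we obtain
$$
\begin{aligned}
I(M;O)\le{}&n(\log L+\chi_1)+H(B_1^n)+n\,o(1)\\
&+\mathsf E\Big[\sum_{k\in\mathcal R}\phi_k+(1-\delta)\sum_{k\in\mathcal S}\phi_k+|\mathcal S|\log\frac1\delta+|\mathcal T|\log\frac{3D}L\Big].
\end{aligned} \tag{8}
$$

For the second term, let $G_k'=H_{3,k}+Y_k'/X_{r,k}$ for $k\in\mathcal R$, and let $G_k'=H_{3,k}$ otherwise. Then $Y_1^n$ is a function of $O$, $\mathbf G'=(G_1',\dots,G_n')$, and $Y'_{\mathcal S\cup\mathcal T}$. We have
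$$
h(\mathbf G',Y'_{\mathcal S\cup\mathcal T}|M,O)\ge h(H_{3,1}^n)+\mathsf E\sum_{k\in\mathcal S\cup\mathcal T}\big(\log(\pi e\epsilon_2^2)+U_k\big).
$$
Moreover, $\mathsf E|G_k'-H_{3,k}|^2\le1/(e^D-1)$, so Lemma 1 gives $h(\mathbf G')\le h(H_{3,1}^n)+n\,o(1)$. Define
$$
\Delta_k=\log|Y_k'|^2-\log|Y_{r,k}|^2=\log Q_k'-\log Q_k .
$$
Applying (5) to $h(Y'_{\mathcal S\cup\mathcal T}|O)$ now yields
$$
I(M;Y_1^n|O)\le\chi_2\,\mathsf E|\mathcal S\cup\mathcal T|+h(\Delta_{\mathcal S}|\mathcal S)+h(\Delta_{\mathcal T}|\mathcal T)+n\,o(1). \tag{9}
$$

Let $\tau=\mathsf E|\mathcal T|/n$. The density $\frac12e^{-|x|}$ and the Cauchy–Schwarz inequality bound $h(\Delta_{\mathcal T}|\mathcal T)$ by a universal constant times $n\sqrt\tau$. In Section VI-B we show that
$$
h(\Delta_{\mathcal S}|\mathcal S)\le\mathsf E|\mathcal S|\log\frac{16w}\delta+\delta H(\mathcal S). \tag{10}
$$

Together, (8)–(10) give $R\le\log L+O(1)-\tau\log(L/3D)$. Our assumption on $R$ thus forces $\tau=o(1)$. It follows that $H(B_1^n)\le H(\mathcal S)+H(\mathcal T)=H(\mathcal S)+n\,o(1)$. Define
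$$
\Lambda=\mathsf E\Big[\sum_{k=1}^n\phi_k-\delta\sum_{k\in\mathcal S}\phi_k\Big].
$$
Using $\log(3D/L)\le\phi_k+\log3$ and $16e^{-1-\gamma}<4$, we arrive at
$$
nR\le n(\log L+\chi_1)+(1+\delta)H(\mathcal S)+\Lambda+\mathsf E|\mathcal S|\Big(g_2+\log\frac{4w}{\delta^2}\Big)+n\,o(1). \tag{11}
$$

### B. Proof of (10)

The set $\mathcal S$ may select atypical values of $H_{1,k}$. To handle this, let $N_k=H_{1,k}+W_k$, where $\{W_k\}$ is independent, unit-variance, white Gaussian noise. Then
$$
h(\Delta_{\mathcal S}|\mathcal S)\le h(\Delta_{\mathcal S}|\mathcal S,N_{\mathcal S})+h(N_{\mathcal S}|\mathcal S)-\mathsf E|\mathcal S|\log(\pi e). \tag{12}
$$

For $k\in\mathcal S$ and large $L$ we have $|X_k|^2e^{-U_k}\in[1/2,1]$. Since $x\mapsto\log(1+|x|^2)$ is 1-Lipschitz,
$$
\big|\Delta_k+\log(1+|N_k|^2)\big|\le|\log Q_k'|+\log(1+1/Q_k)+|Z_{r,k}|+|W_k|+\log2 .
$$
Also $\Pr(Q_k<x|\mathcal F_k)\le x/\epsilon_1^2$, which implies
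$$
\mathsf E[\log(1+1/Q_k)|\mathcal F_k]\le g_1+1+\log2 .
$$
On $\{k\in\mathcal S\}$, the conditional mean of $|\Delta_k+\log(1+|N_k|^2)|$ given $\mathcal F_k$ is thus at most $w$. Laplace densities of scale $w$ give
$$
h(\Delta_{\mathcal S}|\mathcal S,N_{\mathcal S})\le\mathsf E|\mathcal S|\log(2ew). \tag{13}
$$

For a deterministic set $\mathcal A$, let $\Omega_{\mathcal A}=N_{\mathcal A}^\dagger(\mathsf K_{1,\mathcal A}+\mathsf I)^{-1}N_{\mathcal A}$. Then $\mathsf Ee^{\Omega_{\mathcal A}/2}=2^{|\mathcal A|}$. If $p(\cdot)$ is the law of $\mathcal S$, we therefore have
$$
\mathsf E\big[p(\mathcal S)\,2^{-|\mathcal S|}e^{\Omega_{\mathcal S}/2}\big]\le\sum_{\mathcal A}p(\mathcal A)=1 .
$$
By Jensen's inequality, $\frac12\mathsf E\Omega_{\mathcal S}\le H(\mathcal S)+\mathsf E|\mathcal S|\log2$.

Now use the Gaussian density with covariance matrix $(2/\delta)(\mathsf K_{1,\mathcal S}+\mathsf I)$. Since $\det(\mathsf K_{1,\mathcal S}+\mathsf I)\le2^{|\mathcal S|}$,
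$$
h(N_{\mathcal S}|\mathcal S)\le\mathsf E|\mathcal S|\log\frac{4\pi}\delta+\frac\delta2\mathsf E\Omega_{\mathcal S}\le\mathsf E|\mathcal S|\log\frac{8\pi}\delta+\delta H(\mathcal S).
$$
With (12) and (13), this proves (10).

### C. The cut at the receiver

We have $nR\le h(Y_1^n)-h(Y_1^n|X_1^n,X_{r,1}^n)+n\,o(1)$. Given the inputs, $G_k=Y_ke^{-\Sigma_k/2}$ has the form required in Lemma 1. This time, let
$$
G_k'=\begin{cases}H_{2,k}e^{i\arg X_k},&k\in\mathcal S,\\ H_{3,k}e^{i\arg X_{r,k}},&k\notin\mathcal S.\end{cases}
$$
The conditional mean square of $G_k'-G_k$ is at most $2$ on $\mathcal T$ and at most $2e^{-D}$ elsewhere. Since $\tau=o(1)$ and $\det\mathsf K_{3,\mathcal S^c}=\det\mathsf K_3/\det\mathsf C_{\mathcal S}$, Lemma 1 gives
$$
h(Y_1^n|X_1^n,X_{r,1}^n)\ge\sum_k\mathsf E\Sigma_k+n\log(\pi e\epsilon_3^2)-g_2\,\mathsf E|\mathcal S|-\mathsf E\log\det\mathsf C_{\mathcal S}-n\,o(1).
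$$

Let $T_k=\log|Y_k|^2=\Sigma_k+\log|G_k|^2$. By (5),
$$
h(Y_1^n)\le n(\log\pi-\gamma)+\sum_k\mathsf E\Sigma_k+h(T_1^n).
$$
We bound $h(T_1^n)$ in two ways. Using $f_\theta$ at all times gives
$$
h(T_1^n)\le n\log\frac L\theta-(\theta-1)\,\mathsf E\sum_k\phi_k+n\,o(1).
$$
Revealing $\mathcal S$, and using $f_1$ on $\mathcal S$ and $f_\theta$ elsewhere, gives
$$
h(T_1^n)\le H(\mathcal S)+n\log\frac L\theta+\mathsf E|\mathcal S|\log\theta-(\theta-1)\,\mathsf E\sum_{k\notin\mathcal S}\phi_k+n\,o(1).
$$
Averaging these bounds with weights $1-\delta$ and $\delta$, we obtain
$$
\begin{aligned}
nR\le{}&n(\log L+\chi_3-\log\theta)+\delta H(\mathcal S)-(\theta-1)\Lambda\\
&+\mathsf E|\mathcal S|(g_2+\log\theta)+\mathsf E\log\det\mathsf C_{\mathcal S}+n\,o(1).
\end{aligned} \tag{14}
$$

### D. Combining the cuts

Add $\theta-1$ times (11) to (14). The term $\Lambda$ cancels, and $(\theta-1)\chi_1+\chi_3-\log\theta=\theta\chi_*$. Thus
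$$
n\theta(R-\log L-\chi_*)\le\frac1sH(\mathcal S)+\mathsf E\log\big(z^{|\mathcal S|}\det\mathsf C_{\mathcal S}\big)+n\,o(1).
$$
For positive numbers $x_{\mathcal A}$, Jensen's inequality gives $H(\mathcal S)+\mathsf E\log x_{\mathcal S}\le\log\sum_{\mathcal A}x_{\mathcal A}$. The choice $x_{\mathcal A}=(z^{|\mathcal A|}\det\mathsf C_{\mathcal A})^s$ proves Theorem 1.

## VII. Proof of Theorem 2

We use the following extension of decode-and-forward [11] to fading with memory.

**Proposition 1 ([1, Prop. 2]).** *For every i.i.d. process $\{(X_k,X_{r,k})\}$ that satisfies the peak constraints, the rate*
$$
\lim_{n\to\infty}\frac1n\min\big\{I(X_1^n;Y_{r,1}^n|X_{r,1}^n),\ I(X_1^n,X_{r,1}^n;Y_1^n)\big\}
$$
*is achievable.*

Put $x=\Psi_3(t)+q\log(1/t)$ and $p=\theta e^{-x}\le\theta$. In Lemma 3, let $V$ have density $pv^{p-1}$ on $[0,1]$. Given $V$, let $U$ be uniform on $[V,1]$ with probability $q$ and uniform on $[0,V]$ otherwise. The transmitter thus overpowers the relay at a fraction $q$ of the times.

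We have $\mathsf E\log V=-1/p$ and $h(V)=1-1/p-\log p\le0$. Furthermore,
$$
-\mathsf E\log(1-V)=\int_0^1\frac{1-v^p}{1-v}\,dv\le\int_0^1\min\Big\{\theta,\frac1{1-v}\Big\}dv=\log(e\theta).
$$
Hence
$$
h(U|V)\ge-\frac1p+q\log\frac1{e\theta q},\qquad h(\max\{U,V\}|B)\ge1-\frac1p-\log p-q\log(e\theta). \tag{15}
$$

It remains to bound a randomly punctured Toeplitz determinant, a quantity that also arises for Gaussian erasure channels [12]. Let $\Pi$ be the diagonal projection onto the coordinates in $\mathcal S$. Then
$$
\det\Big(\mathsf K_3+\frac tq\Pi\Big)=\det\mathsf K_{3,\mathcal S^c}\,\det\Big(\mathsf C_{\mathcal S}+\frac tq\mathsf I\Big)\ge\Big(\frac tq\Big)^{|\mathcal S|}\det\mathsf K_{3,\mathcal S^c}.
$$
Since $\mathsf E\Pi=q\mathsf I$ and $\log\det$ is concave,
$$
\frac1n\mathsf E\log\det\mathsf K_{3,\mathcal S^c}\le-g_3+\Psi_3(t)+q\log\frac qt+o(1). \tag{16}
$$

Insert (15) and (16) into (6) and (7), and use $\chi_3+1-\log p=\chi_1+x$. Both right-hand sides are then at least
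$$
\log L+\chi_1-\frac1p+q\log\frac1{e\theta q}-o(1).
$$
Because $(\mathcal S,\tilde X_1^n)$ is a function of the inputs, Proposition 1 yields (4). Letting $q\downarrow0$ and then $t\downarrow0$ gives $\chi\ge\chi_*$.

Now choose $q=t^{1/\theta}/(e^2\theta)$. If $x\le1$, then $e^x\le1+x+x^2$, and (4) gives
$$
\chi-\chi_*\ge q-\Psi_3(t)-x^2 .
$$
If $\Psi_3(t)\le q/2$, then $x^2\le q^2(1/2+\log(1/t))^2$. This is at most $q/4$ for all $t$ below some $t_0(\theta)>0$. Therefore
$$
t\le t_0(\theta)\ \text{ and }\ \Psi_3(t)\le\frac{t^{1/\theta}}{2e^2\theta}\quad\Longrightarrow\quad\chi\ge\chi_*+\frac{t^{1/\theta}}{4e^2\theta}. \tag{17}
$$
Finally, $t^{-1/\theta}\log(1+t/F_3')\le\theta\,(F_3')^{-1/\theta}$, and the left-hand side vanishes almost everywhere as $t\downarrow0$. If the right-hand side is integrable, then dominated convergence gives $\Psi_3(t)=o(t^{1/\theta})$, and (17) applies. This proves Theorem 2.

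## VIII. Proof of Theorem 3

The location of the transition has a simple informal explanation. Overpowering the relay at a small fraction $q$ of randomly chosen times gains about $q\log(1/q)$ across the first cut. The missing samples cost about $(a-1)q\log(1/q)$ across the second. The cuts have weights $\theta-1$ and $1$, so the balance changes at $a=\theta$.

A converse must cover every way of choosing these times, including bursts. This is the purpose of the next proposition.

**Proposition 2.** *Let $F_3$ have order $a$ with constant $\kappa$. Let $s>0$, $\nu=s(a-1)\ne1$, and $y=(z\epsilon_3^2)^s$. There are positive constants $y_0$ and $c$, depending only on $(s,a,\kappa)$, such that for $y\le y_0$*
$$
P(s,z)=0\ \text{ if }\nu>1,\qquad P(s,z)\le c\,y^{1/(1-\nu)}\ \text{ if }\nu<1 .
$$

*Proof:* See Appendix II. ∎

In Theorem 1, $z\epsilon_3^2$ equals $\eta$ times a constant that depends only on $(\theta,\delta)$.

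If $a>\theta$, choose $\delta$ such that $\theta(1+\delta)<a$. Then $\nu>1$, so $\chi\le\chi_*$ for small $\eta$. With Theorem 2, this proves Part 1.

If $a\le\theta$, then $\nu<1$ and $s/(1-\nu)=1/(\theta(1+\delta)-a)$. This proves Part 3.

For Part 2, take $t=\zeta\,\epsilon_3^{2\theta/(\theta-a)}$ with $0<\zeta\le1$. Then $t\le\zeta\epsilon_3^2$, and (2) gives
$$
\Psi_3(t)\le\kappa\,\zeta^{1/a}\epsilon_3^{2/(\theta-a)}=\kappa\,\zeta^{1/a-1/\theta}\,t^{1/\theta}.
$$
Since $a<\theta$, a sufficiently small $\zeta=\zeta(\theta,a,\kappa)$ meets both conditions in (17). This proves Theorem 3.

## IX. Proof of Theorem 4

### A. Spectra without deep valleys

We use the notation of Section VI. Let $\mu=\min\{\epsilon_1^2,\epsilon_2^2\}/4$. For $\ell=1,2$, we can write $H_{\ell,k}$ as the sum of a stationary Gaussian process $\bar H_{\ell,k}$ and independent white noise of variance $\mu$. Reveal $\bar H=(\bar H_1,\bar H_2)$, $H_3$, and $Y_r$ to the receiver. The remaining channel is memoryless, so
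$$
nR\le\sum_kI(X_k;Y_{r,k},Y_k'|\bar H_k)+n\,o(1).
$$

We drop the time index. By (5) and Lemma 2,
$$
h(Y_r|\bar H)\le\log(\pi L)+\mathsf EU-\gamma+o(1).
$$
Let $\varrho=\bar H_2/\bar H_1$ and $N=(Y'-\varrho Y_r)/\sqrt{1+|\varrho|^2}$. Then $\mathsf E\log(1+|\varrho|^2)=1$. Given $(X,\bar H)$, the variable $N$ is zero-mean Gaussian with variance $1+\mu|X|^2=1-\mu+\mu e^U$. Since $|Y_r|^2=e^UQ$,
$$
\mathsf E\Big|\log|N|^2-\log\big(1-\mu+\mu|Y_r|^2\big)\Big|\le2\,\mathsf E|\log Q|<2.04 .
$$
A Laplace density gives $h(\log|N|^2\,|\,Y_r)\le\log(4.08e)<2.41$. By (5),
$$
h(Y'|Y_r,\bar H)\le1+\log\pi+\mathsf E\log(1+\mu|X|^2)-\gamma+2.41 .
$$

Subtract $h(Y_r,Y'|X,\bar H)=2\,\mathsf E\log\big(\pi e(1+\mu|X|^2)\big)$, and use $U-\log(1+\mu|X|^2)\le\log(1/\mu)$. This gives
$$
\chi\le\log\frac1\mu+1.41-2\gamma<\max\{g_1,g_2\}+2,
$$
which is Part 1.

### B. Complementary spectra

If $\min\{g_1,g_2\}\le1$, then Part 2 follows from (1) with $\epsilon_0=\epsilon_1$. Assume therefore that $g_1,g_2>1$. For $0<\Theta<1/2$, let
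$$
F_1'(\lambda)=\frac{\mathbb 1\{-\Theta\le\lambda<0\}}{2\Theta}+(1-v_1)\mathbb 1\{\lambda<0\}+v_1\mathbb 1\{\lambda\ge0\}.
$$
Let $F_2'$ be its mirror image, with $v_2$ in place of $v_1$. Both densities integrate to one. By the intermediate value theorem, we can choose $v_\ell\in(0,1/2)$ so that the prediction error is $\epsilon_\ell^2$. As $\Theta\downarrow0$, $v_\ell$ tends to the smaller root of $v(1-v)=e^{-2g_\ell}$.

For the rest of this section, $\mathsf K_\ell$ has a fixed size $m\times m$. As $\Theta\downarrow0$, it tends to $\frac12\mathbf 1\mathbf 1^{\mathsf T}$ plus a positive definite matrix, where $\mathbf 1$ is the all-ones vector. Apply Szegő's theorem to the limiting spectrum. Choosing first $m$ large and then $\Theta$ small, we obtain
$$
\tfrac1m\log\det\mathsf K_\ell\le-g_\ell+0.1,\qquad \mathsf K_\ell\succeq\tfrac12\mathbf 1\mathbf 1^{\mathsf T},\qquad \ell=1,2.
$$
Since $F_1'+F_2'\ge1/2$,
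$$
\frac1m\log\det(\mathsf K_1^{-1}+\mathsf K_2^{-1})=\frac1m\log\frac{\det(\mathsf K_1+\mathsf K_2)}{\det\mathsf K_1\det\mathsf K_2}\ge g_1+g_2-\log2-0.2 . \tag{18}
$$

Let $\mathsf D_{\mathbf a}$ be the diagonal matrix with diagonal $\mathbf a$, and define
$$
\Phi(\mathbf a,\mathbf b)=\log\det\big(\mathsf D_{\mathbf a}^\dagger\mathsf K_1^{-1}\mathsf D_{\mathbf a}+\mathsf D_{\mathbf b}^\dagger\mathsf K_2^{-1}\mathsf D_{\mathbf b}\big).
$$
By the Cauchy–Binet formula, $\Phi$ is the logarithm of a sum of squared magnitudes of polynomials. It is therefore subharmonic on every complex line.

Write the fading vectors as $\mathbf H_\ell=J_\ell\mathbf 1+\tilde{\mathbf H}_\ell$, with independent circularly-symmetric Gaussian terms and $\mathsf E|J_\ell|^2=1/2$. Multiply $(\tilde{\mathbf H}_1,\tilde{\mathbf H}_2)$ by an independent uniform phase, which leaves its law unchanged. The sub-mean-value inequality gives
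$$
\mathsf E\Phi(\mathbf H_1,\mathbf H_2)\ge\mathsf E\Phi(J_1\mathbf 1,J_2\mathbf 1).
$$
Since $\min\{|J_1|^2,|J_2|^2\}$ is exponential with mean $1/4$, (18) yields
$$
\tfrac1m\mathsf E\Phi(\mathbf H_1,\mathbf H_2)\ge g_1+g_2-\gamma-\log8-0.2 . \tag{19}
$$

### C. Decoding from a quantized relay output

Let the relay be silent. Let the $X_k$ be i.i.d. and circularly symmetric, with $\log|X_k|^2$ uniform on $[0,L]$ and $L$ as in Lemma 3. Obtain $\hat Y_k$ from $Y_{r,k}$ by rounding its log-magnitude and its phase to multiples of $2\pi/j$, where $j$ is an integer.

Let $\boldsymbol\Xi$, $\mathbf a$, and $\mathbf b$ be the $m$-vectors with entries $1/X_k$, $\hat Y_k/X_k$, and $Y_k/X_k$. We evaluate $h(\boldsymbol\Xi)$ by (5). We bound $h(\boldsymbol\Xi|\hat{\mathbf Y},\mathbf Y)$ using the zero-mean Gaussian density with covariance matrix
$$
2\big(\mathsf D_{\hat{\mathbf Y}}^\dagger\mathsf K_1^{-1}\mathsf D_{\hat{\mathbf Y}}+\mathsf D_{\mathbf Y}^\dagger\mathsf K_2^{-1}\mathsf D_{\mathbf Y}\big)^{-1}.
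$$
The terms $\mathsf E\log|X_k|^2$ cancel, leaving
$$
I(X_1^m;\hat Y_1^m,Y_1^m)\ge m\log\frac L2+\mathsf E\Phi(\mathbf a,\mathbf b)-\frac12\mathsf E\big[\mathbf a^\dagger\mathsf K_1^{-1}\mathbf a+\mathbf b^\dagger\mathsf K_2^{-1}\mathbf b\big].
$$

As $j$ and $L$ tend to infinity jointly, $(\mathbf a,\mathbf b)$ converges to $(\mathbf H_1,\mathbf H_2)$ in mean square. The last expectation thus tends to $2m$. Moreover,
$$
\Phi(\mathbf a,\mathbf b)\ge\sum_k\log|b_k|^2-\log\det\mathsf K_2 .
$$
This lower bound is uniformly integrable, because $b_k$ is conditionally zero-mean Gaussian with variance in $[1,2]$. Fatou's lemma therefore applies to $\Phi$.

Since $1+\gamma+\log16+0.2<4.6$, it follows from (19) that for some fixed $j$ and all large SNR
$$
\tfrac1mI(X_1^m;\hat Y_1^m,Y_1^m)>R_{12}\triangleq\log L+g_1+g_2-4.7 . \tag{20}
$$

The rate needed to convey $\hat Y$ to the receiver does not grow with the SNR. Indeed, given $Y_k$, the symbol $\hat Y_k$ is specified by one of $j$ phases and by the difference between the magnitude indices of $Y_{r,k}$ and $Y_k$. This integer has mean magnitude at most $1+j$, because $\mathsf E|\Delta_k|<2.04$.

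By the ergodic theorem, a long sequence $\hat Y$ therefore lies, with probability tending to one, in a list that is determined by $Y$ and whose exponential growth rate depends only on $j$. A random hash of some rate $R_0=R_0(j)$ identifies it within this list.

### D. The coding scheme

We time-share between compress-and-forward [11] and two-hop transmission. Transmission takes place in frames of length $n$, with fresh random codebooks in each frame. Let $p=0.3/g_2$.

During the first $(1-p)n$ channel uses of a frame, the relay is silent and the transmitter sends at rate $R_{12}$.

During the remaining $pn$ channel uses, both terminals send. They use independent codebooks drawn as in Lemma 3, with $U$ uniform on $[0,1/2]$ and $V$ uniform on $[1/2,1]$. By (6) and (7), at high SNR the transmitter can send to the relay at rate $R_1=\log L+\chi_1-1$, while the relay sends to the receiver at rate $R_3=\log L+\chi_3-1$.

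The relay forwards the message that it decoded in the previous frame, together with that frame's hash. This is possible if $p(\chi_3-\chi_1)>R_0$, which holds for all $\epsilon_3$ below some $\epsilon_0$.

In the random-code ensemble, the transmitted codewords are i.i.d. and independent of the fading and noise. Ergodic Gaussian processes are weakly mixing, so each decoder sees an ergodic sequence of fixed-length blocks. Threshold decoding on the sum of the block information densities therefore achieves the three rates. The ergodic theorem handles the correct codeword, and Markov's inequality handles the others.

Letting first $n$ and then the number of frames grow, we achieve
$$
(1-p)R_{12}+pR_1\ge R_{12}-pg_2=\log L+g_1+g_2-5 .
$$
This proves Theorem 4.

## X. Conclusion

At high SNR, a single Rayleigh-fading link is summarized by its prediction error, but a relay channel built from three such links is not summarized by theirs. The spectra of the links leaving the transmitter can change the fading number by an unbounded amount. When $\theta>1$ and $\eta$ is sufficiently small, the fading number equals $\chi_1-1/\theta$ if the relay-to-receiver spectrum has order above $\theta$, and it exceeds this value if the order is below $\theta$. We have not decided whether equality holds at order exactly $\theta$, and a formula for general spectra remains open.

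## Appendix I: Proofs of Lemmas 1–3

*Lemma 1.* Let $\mathsf K$ be the covariance matrix of $G_1^n$, and let $\mathsf N$ be the second-moment matrix of the differences $G_k'-G_k$. The second-moment matrix of $(G_k')$ is at most
$$
(1+t)\mathsf K+(1+1/t)\mathsf N\preceq(1+t)(\mathsf K+t\mathsf I+\mathsf N/t).
$$
By the Gaussian maximum-entropy bound and the concavity of $\log\det$, the excess entropy is at most
$$
nt+\log\det(\mathsf I+t\mathsf K^{-1})+\operatorname{tr}(\mathsf N)/t^2 .
$$
The matrix $\mathsf K$ is a compression of $\mathsf K_1\oplus\mathsf K_2\oplus\mathsf K_3\oplus\mathsf I$ to an $n$-dimensional subspace. By Cauchy interlacing, the middle term is at most $nt+\sum_\ell\log\det(\mathsf I+t\mathsf K_\ell^{-1})$. ∎

*Lemma 2.* Let $f_p(x)$ be proportional to $\exp\big((p-1)\phi(x)-\operatorname{dist}(x,[0,L])/D\big)$. The normalizing integral is at most
$$
L/p+2L(D/L)^p+D=(1+o(1))L/p .
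$$
Part 1 follows because $\phi$ is $(1/D)$-Lipschitz. For Part 2, take $f_{\mathcal J}(x)=e^{-2\operatorname{dist}(x,\mathcal J)/D}/(j+D)$. ∎

*Lemma 3.* Let $\Xi_k=1/\tilde X_k$. Equality in (5) gives
$$
\tfrac1nh(\Xi_1^n|\mathcal S)=\log(\pi L)-\mathsf E\log|\tilde X_1|^2+h(\max\{U,V\}|B).
$$
Let $G_k'=Y_k\Xi_k$. Scaling by $Y_k$ and then dropping the conditioning on $Y_1^n$ gives
$$
h(\Xi_1^n|Y_1^n,\mathcal S)\le h(G_1',\dots,G_n'|\mathcal S)-n\,\mathsf E\log|Y_1|^2,
$$
where $\mathsf E\log|Y_1|^2\ge\mathsf E\log|\tilde X_1|^2-\gamma$.

Let $G_k=H_{2,k}$ on $\mathcal S$ and $G_k=H_{3,k}$ elsewhere. By dominated convergence,
$$
\mathsf E|G_k'-G_k|^2=\mathsf E\big[e^{-L|U-V|}+e^{-L\max\{U,V\}}\big]=o(1).
$$
Lemma 1 and $\det\mathsf K_{2,\mathcal S}\le1$ thus give
$$
h(G_1',\dots,G_n'|\mathcal S)\le n\log(\pi e)+\mathsf E\log\det\mathsf K_{3,\mathcal S^c}+n\,o(1).
$$
This proves (7). For (6), repeat the argument conditioned on $X_{r,1}^n$, with $\Xi_k=1/X_k$, $G_k'=Y_{r,k}\Xi_k$, and $G_k=H_{1,k}$. ∎

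## Appendix II: Proof of Proposition 2

Let $\mathsf K=\mathsf K_3/\epsilon_3^2$, $f=F_3'/\epsilon_3^2$, and $\psi(t)=\Psi_3(t\epsilon_3^2)$. The constants $c_0,c_1,c_2$ depend only on $(s,a,\kappa)$.

### A. Regularizing the determinants

Put $\Gamma=\mathsf K^{-1}+\mathsf I$ and $\tilde{\mathsf C}_{\mathcal S}=\mathsf C_{\mathcal S}/\epsilon_3^2=((\mathsf K^{-1})_{\mathcal S})^{-1}$. Then
$$
\det\tilde{\mathsf C}_{\mathcal S}=\det(\mathsf I+\tilde{\mathsf C}_{\mathcal S})/\det\Gamma_{\mathcal S}.
$$
Let $N_k=H_{3,k}/\epsilon_3+W_k$, with $\{W_k\}$ independent unit-variance white Gaussian noise. The matrix $\mathsf I+\tilde{\mathsf C}_{\mathcal S}$ is the conditional covariance matrix of $N_{\mathcal S}$ given $(H_{3,\mathcal S^c},W_{\mathcal S^c})$. Its determinant is therefore at most $\prod_{k\in\mathcal S}\mathrm{Var}(N_k|N_1^{k-1})$.

These variances decrease to $\exp\int\log(1+f)\,d\lambda=e^{\psi(1)}\le e^\kappa$, where we used $\int\log f\,d\lambda=0$. The product is thus at most $e^{\kappa|\mathcal S|+o(n)}$, uniformly in $\mathcal S$. With $u=ye^{\kappa s}$, we obtain
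$$
P(s,z)\le\varlimsup_{n\to\infty}\frac1n\log\sum_{m=0}^nu^m\mathcal Z_m,\qquad \mathcal Z_m=\sum_{|\mathcal S|=m}(\det\Gamma_{\mathcal S})^{-s}. \tag{21}
$$

For $j\notin\mathcal S$, let $v_j(\mathcal S)=\det\Gamma_{\mathcal S}/\det\Gamma_{\mathcal S\cup\{j\}}$. Since $\Gamma\succeq\mathsf I$, we have $v_j(\mathcal S)\le1$. Counting each set of size $m+1$ once for each of its elements gives
$$
(m+1)\mathcal Z_{m+1}=\sum_{|\mathcal S|=m}(\det\Gamma_{\mathcal S})^{-s}\sum_{j\notin\mathcal S}v_j(\mathcal S)^s. \tag{22}
$$

### B. Bounding the inner sum

We show that, for every $\mathcal S$, few indices have a large $v_j(\mathcal S)$.

The function $d(t)=t\psi'(t)=\int t/(f+t)\,d\lambda$ is increasing. Hence $\psi(t)-\psi(\zeta t)\le d(t)\log(1/\zeta)$ for $0<\zeta<1$. With $\zeta=(2\kappa^2)^{-a}$, (2) yields
$$
d(t)\ge c_0t^{1/a},\qquad0<t\le1 .
$$

Let $\mathsf B=t(\mathsf K+t\mathsf I)^{-1}$. Then $0\prec\mathsf B\preceq\mathsf I$ and $\Gamma\succeq\mathsf B/t$. Schur complements are monotone, so
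$$
\frac1{v_j(\mathcal S)}\ge\frac{\mathsf B_{jj}-r_j}t,\qquad r_j=\mathsf B_{j,\mathcal S}\,\mathsf B_{\mathcal S}^{-1}\,\mathsf B_{\mathcal S,j}\ge0 .
$$
Since $\mathsf B^2\preceq\mathsf B$,
$$
\sum_{j=1}^nr_j=\operatorname{tr}\big(\mathsf B_{\mathcal S}^{-1}(\mathsf B^2)_{\mathcal S}\big)\le|\mathcal S| .
$$
Thus at most $4|\mathcal S|/d(t)$ indices have $r_j>d(t)/4$.

The number $t/\mathsf B_{jj}$ is the error in interpolating the $j$th sample of $H_{3,k}/\epsilon_3+\sqrt t\,W_k$ from the other $n-1$ samples. By Kolmogorov's formula, $\mathsf B_{jj}\ge3d(t)/4$ except at a number of boundary indices that is bounded in $n$.

Fix an integer $I\ge0$, and take $t=2^{-ai}$ for $i=0,\dots,I$. Apart from the boundary indices, at most $4\cdot2^i|\mathcal S|/c_0$ indices $j\notin\mathcal S$ violate
$$
v_j(\mathcal S)\le\frac2{c_0}\,2^{-i(a-1)}. \tag{23}
$$
Classify the indices by the first $i$ at which (23) fails. For such an index, use (23) at level $i-1$, or $v_j\le1$ if $i=0$. For the at most $n$ indices with no failure, use level $I$. For all large $n$, which absorbs the boundary indices, and for all $\mathcal S$, we obtain
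$$
\sum_{j\notin\mathcal S}v_j(\mathcal S)^s\le\alpha|\mathcal S|+\beta n,\qquad \alpha=c_1\sum_{i=0}^I2^{i(1-\nu)},\qquad \beta=c_12^{-I\nu}. \tag{24}
$$

### C. Summing over the sets

By (22) and (24), $\mathcal Z_m\le\frac1{m!}\prod_{i=0}^{m-1}(\alpha i+\beta n)$. If $\alpha u\le1/2$, the binomial series gives
$$
\sum_mu^m\mathcal Z_m\le(1-\alpha u)^{-\beta n/\alpha}\le e^{2\beta un},
$$
and (21) yields $P(s,z)\le2\beta u$.

If $\nu>1$, then $\alpha$ is bounded in $I$. For all $u$ below a fixed threshold we may let $I\to\infty$, which gives $P(s,z)=0$.

If $\nu<1$, then $\alpha\le c_22^{I(1-\nu)}$. For $u\le1/(2c_2)$, take the largest $I$ with $c_22^{I(1-\nu)}u\le1/2$. Then $2^{-I}\le2(2c_2u)^{1/(1-\nu)}$, so $2\beta u$ is at most a constant times $u^{1/(1-\nu)}$. This proves Proposition 2.
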